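\documentclass[conference,10pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathcal{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\pt}{\mathfrak{p}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rank}

\begin{document}
\title{The Computational Threshold of the Reed-Muller Sieve}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper locates the point at which fast reconstruction with the Reed-Muller sieve stops being possible. The sieve has $N$ rows, $\C=N^{r+1}$ columns and coherence at most $\mu=2^r/\sqrt N$. A deterministic algorithm is presented that lists every column carrying a fraction $(1+\epsilon)\mu$ of the energy of an arbitrary vector, in time polynomial in $N/\epsilon$ with an exponent independent of $r$. It recovers every $k$-sparse signal with $(2k-1)\mu<1$. Under the randomized Exponential Time Hypothesis, detecting a column that carries a fraction $\mu N^{-\delta}$ requires time $\C^{\Omega(1)}$, for every $\delta>0$ and all large $r$, even when correlations need only be approximated within a constant factor. For a large fixed $r$, random supports and weak adversarial noise, support recovery therefore costs $N^{O(1)}$ below sparsity $\sqrt N$ and $N^{\Theta(r)}$ at every sparsity $N^\kappa$ with $1/2<\kappa<1$.
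\end{abstract}

\section{Introduction}
A compressed sensing system observes $f=\Phi\alpha+e$, where $\Phi$ is an $N\times\C$ matrix, $\alpha$ has $k$ nonzero entries and $e$ is noise \cite{CRT,Donoho}. When $\C$ is much larger than $N$, even one pass over the columns is expensive. A principal reason for building $\Phi$ from an algebraic code is the hope that a decoder can find the relevant columns without visiting the others.

The Reed-Muller sieve of Calderbank, Howard and Jafarpour \cite{sieve} is such a matrix. Its columns are chirps indexed by the Delsarte-Goethals set $DG(m,r)$, so that $N=2^m$ and $\C=N^{r+1}$. The authors describe two regimes for signals with random support. Up to sparsity of order $\sqrt N$ they use the chirp algorithm of \cite{HSC,strip}, whose cost does not involve $\C$. For larger $k$ they accumulate evidence separately for every column, at cost $N\C$. This leaves open whether the jump in cost belongs to the algorithms or to the matrix. The square-root bottleneck is known as a limit on guarantees that hold for all supports, and a random support removes that limit. One might expect it to remove the jump as well.

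We show that the jump belongs to the matrix as soon as the decoder must tolerate bounded noise, and that its position is given by the coherence bound $\mu=2^r/\sqrt N$. Consider the task of finding the columns that have correlation at least $1$ with a vector of energy $k$. We solve it in time $N^{O(1)}$ when $k\le 0.99/\mu$. Assuming the randomized Exponential Time Hypothesis (ETH), we prove that it needs time $\C^{\Omega(1)}$ when $k=N^\delta/\mu$. This holds for large constant $r$ and for growing $r$, where $\C$ is superpolynomial in $N$.

The algorithm rests on the observation that the evidence for a column lies along a curve of degree $4^r$, which can be found by soft decoding of a Reed-Solomon code \cite{GS,KV}. It gives sparse reconstruction in time $N^{O(1)}$ for every support and every dynamic range. The closest earlier algorithm is that of Calderbank, Gilbert and Strauss \cite{CGS}. It runs in time polynomial in $k\log N$, and treats the Kerdock case $r=0$ and a Hankel code with about $N^3$ words. Quadratic Goldreich-Levin algorithms apply to all chirps. The one in \cite{PFR} finds a nearly best chirp, but needs quasipolynomial time at the correlations that concern us. The one in \cite{Marton} runs in polynomial time and yields an improper learner.

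Earlier hardness results for sparse approximation use a matrix that is part of the input or is built for the reduction \cite{Nat,Civril,ZWJ}. Closer to our setting, Leone, Eisert and Oliviero \cite{LEO} give a conditional $\exp(m^{2-o(1)})$ lower bound for maximizing a Hermitian form over all stabilizer states, to a sufficiently fine inverse polynomial accuracy. Our matrix is prescribed, is incoherent and may have polynomial size. The whole instance must be placed in one vector, with almost no more energy than the fast algorithm can handle. We do this with tensor products of forms over two subfields. Tensor powers of a real chirp are constant on subspaces built from self-orthogonal codes, a fact familiar from the invariant theory of the Clifford group \cite{NRS,GNW}, and these subspaces have just the size we need. Subfields have also been used to produce large lists for Gabidulin codes \cite{RW}.

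The lower bound persists when the support is uniformly random and the noise is so weak that the test of \cite{sieve} classifies every position correctly. Local detection is then easy, while finding the support costs a power of $\C$. The noise in this result depends on the signal. We do not prove a lower bound for noiseless measurements or for independent Gaussian noise.

\section{Curve Fitting and Unique Satisfiability}
Throughout, $m$ is odd, $N=2^m$, $0\le r\le(m-1)/2$ and $\mu=2^r/\sqrt N$. We write $\FF$ for the field with $N$ elements, $\Tr$ for its trace and $\sigma$ for the map $x\mapsto x^2$. The norm $\|\cdot\|$ is Euclidean and $\ip fg=\sum_xf(x)\overline{g(x)}$. An input vector is $\sqrt N$ times a vector with rational real and imaginary parts. Running times suppress a polynomial factor in the bit length of its entries.

The upper bound uses the following result of Guruswami and Sudan \cite{GS}, in the form given by Koetter and Vardy \cite{KV}.

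\begin{proposition}\label{fit}
Let $\nu:\FF^2\to\mathbb Z_{\ge0}$ and $1\le\Delta<N$. The polynomials $p\in\FF[X]$ of degree at most $\Delta$ with
$$\sum_a\nu(a,p(a))>\Big(\Delta\sum_{a,z}\nu(a,z)(\nu(a,z)+1)\Big)^{1/2}$$
can be listed deterministically in time polynomial in $N$ and $\sum\nu$.
\end{proposition}

By ETH we always mean the hypothesis that randomized algorithms for 3-SAT need time exponential in the number of variables. The \emph{size} of a formula is its number of variables plus its number of clauses. The isolation lemma of \cite{CIKP}, followed by the sparsification lemma of \cite{IPZ}, gives the following form.

\begin{proposition}\label{eth}
Under ETH there is $c_0>0$ such that no randomized algorithm running in time $O(2^{c_0v})$ distinguishes unsatisfiable 3-CNF formulas of size $v$ from those with exactly one satisfying assignment.
\end{proposition}

To encode a formula with only a constant loss in size, we use codes that can be multiplied.

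\begin{proposition}\label{ag}
Let $\Lambda=\FF_{64}$. Given $J\ge1$, one can construct in polynomial time a set $\cP$ of at most $56J$ points, with marked points $\pt_1,\dots,\pt_J$, and linear spaces $\cL_1,\cL_2$ of functions $\cP\to\Lambda$, such that:
\begin{itemize}
\item evaluation at the marked points maps $\cL_1$ onto $\Lambda^J$;
\item the product of two functions in $\cL_1$ lies in $\cL_2$;
\item a nonzero function in $\cL_2$ is nonzero on at least $1/7$ of $\cP$.
\end{itemize}
\end{proposition}
\begin{IEEEproof}
Choose $i\ge1$ with $g=8^i\in[J,8J]$. The $i$th field in the Garcia-Stichtenoth tower over $\Lambda$ \cite{GaS} has genus at most $g$, a rational place $\pt_\infty$, and a set $\cP$ of $7g$ further rational places. Take the Riemann-Roch spaces of $3g\pt_\infty$ and $6g\pt_\infty$. The first property follows from the Riemann-Roch theorem, since $3g-J>2g-2$. A nonzero function in $\cL_2$ has at most $6g$ zeros. Generator matrices are computed in polynomial time in \cite{Shum}.
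\end{IEEEproof}

\section{Chirps and Delsarte-Goethals Sets}
Let $Q$ be a symmetric bilinear form on a binary vector space. A \emph{chirp with form $Q$} is a function $\psi$ with values in $\{\pm1,\pm\imath\}$ such that
\begin{equation}\label{chirp}
\psi(x+y)=\psi(x)\psi(y)(-1)^{Q(x,y)}.
\end{equation}
In any basis, $\imath^{xQx^\top}$ is an example, the exponent being computed modulo $4$. The chirps with form $0$ are the Walsh functions. Forms add when chirps are multiplied, and two chirps with the same form differ by a Walsh function. Hence a chirp on a subspace $V$ with form $Q|_V$ extends to a chirp with form $Q$. If $Q$ is alternating, that is $Q(x,x)=0$ for all $x$, then its chirps are real.

\begin{lemma}\label{gauss}
Let $\psi$ be a chirp with form $Q$. For every subspace $V$ and every $z$,
$$\big|\Ex_{v\in V}\,\psi(z+v)\big|^2\le2^{-\rk Q|_V}.$$
Moreover, $\psi$ is a combination of at most $2^{\rk Q}$ Walsh functions, with coefficients of modulus at most $1$.
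\end{lemma}
\begin{IEEEproof}
By \eqref{chirp} the left side equals $\Ex_{v'}\psi(v')\Ex_v(-1)^{Q(z+v,v')}$. The inner average vanishes unless $v'$ is in the null space of $Q|_V$. For the second claim, translation by an element $y$ of the null space of $Q$ multiplies $\psi$ by $\psi(y)$. So every Walsh function in the expansion of $\psi$ agrees with $\psi$ on that null space.
\end{IEEEproof}

The set $DG(m,r)$ \cite{DG,H} consists of the $\C=N^{r+1}$ forms
$$Q(x,y)=\Tr\Big(c_0xy+\sum_{i=1}^rc_i\big(x\,\sigma^iy+y\,\sigma^ix\big)\Big),\quad c_i\in\FF.$$
Equivalently, it consists of all symmetric forms
\begin{equation}\label{op}
Q(x,y)=\Tr(xL(y)),\qquad L=\sum_{|i|\le r}c_i\sigma^i .
\end{equation}
Fix any basis of $\FF$. The \emph{sieve} $\Phi$ has columns $\varphi_Q(x)=N^{-1/2}\imath^{xQx^\top}$ for $Q\in DG(m,r)$. The \emph{frame} has as columns all $N\C$ normalized chirps $N^{-1/2}\psi$ with form in $DG(m,r)$. Thus the sieve keeps one column of the frame for each form. We recall the standard fact behind the rank bound for these forms.

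\begin{lemma}\label{moore}
Let $\tau$ generate the Galois group of a finite field over $\FF_2$, and let $z_1,\dots,z_p$ be elements that are independent over $\FF_2$. Then the matrix $(\tau^jz_i)$, $0\le j<p$, is nonsingular. Consequently a nontrivial combination of $p$ consecutive powers of $\tau$ has a kernel of dimension less than $p$.
\end{lemma}
\begin{IEEEproof}
Suppose that $\sum_iu_i\tau^jz_i=0$ for $0\le j<p$, with $u_1=1$, say. Subtracting $\tau$ of each equation from the next gives $\sum_{i\ge2}(u_i-\tau u_i)\tau^jz_i=0$ for $1\le j<p$. By induction every $u_i$ lies in $\FF_2$, and this contradicts the equation for $j=0$.
\end{IEEEproof}

A nonzero operator $L$ as in \eqref{op}, symmetric or not, therefore has rank at least $m-2r$. By Lemma~\ref{gauss}, the frame and the sieve have coherence at most $\mu$.

\subsection{Subfield Structure}\label{sec:sub}
Let $m=ns$ with $n$ and $s$ coprime. Let $E$ and $F$ be the subfields with $2^n$ and $q=2^s$ elements. Multiplication identifies $E\otimes F$ with $\FF$, and $\Tr(ux)=\tr_E(u)\tr_F(x)$ for $u\in E$, $x\in F$. The map $\sigma^s$ fixes $F$ and generates the Galois group of $E$. The map $\tau=\sigma^n$ fixes $E$ and generates that of $F$.

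For $K<s/2$, let $\cB$ be the $Ks$-dimensional space of alternating forms
$$B(x,y)=\tr_F\sum_{j=1}^Kc_j\big(x\,\tau^jy+y\,\tau^jx\big),\quad c_j\in F.$$
Put $w=s-K$, and fix a basis $y_1,\dots,y_K,x_1,\dots,x_w$ of $F$. For any bilinear form $B$ on $F$, let $\Pi_B$ be the $K\times w$ matrix with entries $B(y_i,x_j)$.

\begin{lemma}\label{onto}
Every binary $K\times w$ matrix equals $\Pi_B$ for some $B\in\cB$.
\end{lemma}
\begin{IEEEproof}
Otherwise there are $x'_1,\dots,x'_K$ in the span of the $x_j$, not all zero, with $\sum_iB(y_i,x'_i)=0$ for all $B\in\cB$. Then
$$\sum_i\big(y_i\,\tau^jx'_i+x'_i\,\tau^jy_i\big)=0$$
for $1\le j\le K$. The same holds for $j=0$, and applying powers of $\tau$ gives it for $-K\le j<0$. The tensor $\sum_i(y_i\otimes x_i'+x_i'\otimes y_i)$ is nonzero. Write it as $\sum_{i\le p}u_i\otimes z_i$, with $p\le2K$ and the $z_i$ independent. We obtain $\sum_iu_i\tau^jz_i=0$ for $|j|\le K$, which contradicts Lemma~\ref{moore}.
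\end{IEEEproof}

\begin{lemma}\label{lift}
Let $0\le b<n/2$ and $bs+Kn\le r$. There are a symmetric form $A$ on $E$, with null space $\cN$, and a subspace $E_0$, with the following properties.
\begin{itemize}
\item The restriction $\omega=A|_{E_0}$ is alternating and nondegenerate.
\item $A\otimes B\in DG(m,r)$ for every $B\in\cB$.
\item If $b=0$, then $A(u,u')=\tr_E(uu')$, $\cN=0$ and $\dim E_0=n-1$.
\item If $b\ge1$, then $\dim\cN=2b-1$ and $\dim E_0=n+1-2b$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
For $b=0$, let $E_0$ be the kernel of $\tr_E$. The form is alternating there because $\tr_E(u^2)=\tr_E(u)$. It is nondegenerate there because $E_0=1^\perp$ and $A(1,1)=1$.

For $b\ge1$, consider the analogue of $\cB$ on $E$, with $\sigma^s$ and $b$ in place of $\tau$ and $K$. It has $2^{nb}$ elements. Delsarte and Goethals \cite{DG} prove that a space of binary alternating forms in odd dimension $n$, with minimum rank $2h$, has at most $2^{n((n+1)/2-h)}$ elements. So our space contains a nonzero $A$ of rank at most $n+1-2b$. The rank is even, and is at least $n-2b$ by Lemma~\ref{moore}, so it equals $n+1-2b$. Let $E_0$ be a complement of $\cN$.

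In both cases $A\otimes B$ is symmetric. Its operator is a combination of the powers $\sigma^{is+jn}$ with $|i|\le b$ and $|j|\le K$, so it has the shape \eqref{op}.
\end{IEEEproof}

\section{Reconstruction by Interpolation}
For an offset $a$ and a Hadamard bin $\ell$, put
$$\Gamma_a^\ell(f)=\sum_xf(x+a)\overline{f(x)}(-1)^{\Tr(\ell x)}.$$
The algorithm of \cite{sieve} sums this table, with phases aligned, along the graph $\ell=L(a)$ of each form in turn. Algorithm~\ref{alg} fits a curve to the table instead.

\begin{algorithm}
\caption{Chirp Interpolation (input $f\ne0$ and $0<\epsilon\le1$)}\label{alg}
\begin{algorithmic}[1]
\STATE Compute all $\Gamma_a^\ell(f)$ by $N$ fast Hadamard transforms.
\STATE Set $\lambda=\lceil3\sqrt N/\epsilon\rceil$ and $\nu(a,\ell^{2^r})=\lceil\lambda|\Gamma_a^\ell(f)|/\|f\|^2\rceil$.
\STATE List the polynomials of Proposition~\ref{fit}, with $\Delta=4^r$.
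\STATE Keep those equal to $\sigma^rL$ for the operator $L$ of a form $Q\in DG(m,r)$.
\STATE For each such $Q$, output the normalized chirps $\varphi$ with form $Q$ and $|\ip f\varphi|^2\ge(1+\epsilon)\mu\|f\|^2$.
\end{algorithmic}
\end{algorithm}

Call a function $r=r(m)$ \emph{regular} if it is computable in time polynomial in $m$ and $r(m)\le r(m+2)\le r(m)+1$ for all large odd $m$. Constants are regular, and so is $\lfloor\gamma m\rfloor$ for rational $0<\gamma<1/2$. Lower bounds refer to randomized algorithms that work for all large odd $m$. The main result is as follows.

\begin{theorem}\label{main}
(a) Algorithm~\ref{alg} lists every column $\varphi$ of the frame, and hence of the sieve, with
$$|\ip f\varphi|^2\ge(1+\epsilon)\mu\|f\|^2.$$
It is deterministic and runs in time $(N/\epsilon)^{O(1)}$, with an absolute exponent.

(b) Assume ETH. For all $\delta,\eta\in(0,1)$ there are $c>0$ and $r_0$ such that the following holds for every regular $r\ge r_0$. No algorithm running in time $O(\C^c)$ can, given $f$ with $\|f\|^2\le N^\delta/\mu$, distinguish
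$$\max_\varphi|\ip f\varphi|\ge1\quad\text{from}\quad\max_\varphi|\ip f\varphi|\le\eta .$$
The maximum may be taken over the sieve or over the frame.
\end{theorem}

Part (a) solves the problem in part (b) whenever $\|f\|^2\le1/((1+\epsilon)\mu)$, and exhaustive search solves it in time $N^{O(1)}\C$ for every $f$. So the position of the threshold is sharp up to the factor $N^\delta$, and the running time is sharp up to the value of $c$.

To state the consequence for support recovery, fix $0<\eta\le1/8$. Let $f=\Phi\alpha+e$, where $\alpha$ has $k$ entries equal to $\pm1$ and the rest are zero. Call the noise \emph{admissible} if
\begin{equation}\label{adm}
\|e\|^2\le\eta k\quad\text{and}\quad\|\Phi^\dagger e\|_\infty\le\eta .
\end{equation}
A \emph{random signal} has a uniformly random support and independent uniform signs. A \emph{noise rule} assigns an admissible $e$ to each $\alpha$, possibly at random.

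\begin{theorem}\label{support}
(a) If $k\le1/(32\mu)$, the support can be recovered in time $N^{O(1)}$, for every signal and all admissible noise.

(b) Fix $r$ and $\kappa<1$, and let $k=\lceil N^\kappa\rceil$. With probability $1-o(1)$ over a random signal, and for all admissible noise, the support is $\{Q:|\ip f{\varphi_Q}|\ge1/2\}$. One inner product decides each position.

(c) Assume ETH and let $1/2<\kappa<1$. There are $c>0$ and $r_0$, depending only on $\kappa$ and $\eta$, with the following property. For every fixed $r\ge r_0$ and $k=\lceil N^\kappa\rceil$, no algorithm running in time $O(\C^c)$ recovers the support of a random signal with probability at least $1/2$ under every noise rule.
\end{theorem}

Theorem~\ref{support} is proved in Section~\ref{sec:noise}. Both lower bounds come from the next reduction, which is unconditional and is proved in Section~\ref{sec:hide}.

\begin{theorem}\label{red}
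For all $\delta,\eta\in(0,1)$ there are an odd integer $n$ and constants $c_2>0$ and $r_1\ge n^2$ with the following property. Let $m=ns$ with $s\equiv1\pmod{2n}$, let $r\ge r_1$, and let $\Psi$ be a 3-CNF formula of size at most $c_2rm$. In time $N^{O(1)}$ one can compute a real vector $f$ with $\|f\|^2\le N^\delta/\mu$ such that:
\begin{itemize}
\item if $\Psi$ is satisfiable, then $\ip f\varphi=1$ for some column $\varphi$ of the frame;
\item otherwise $|\ip f\varphi|\le\eta$ for every normalized chirp $\varphi$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{main}]
(a) We may assume that $\|f\|=1$. Parseval's identity gives $\sum_{a,\ell}|\Gamma_a^\ell(f)|^2=N$. Since $\nu+1\le\lambda|\Gamma|+2$ at each of the $N^2$ points,
\begin{equation}\label{cost}
\Big(4^r\sum\nu(\nu+1)\Big)^{1/2}\le2^r\big(\lambda\sqrt N+2N\big).
\end{equation}
Let $\varphi=N^{-1/2}\psi$ be a column above the threshold, with operator $L$. By \eqref{chirp},
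\begin{align*}
N|\ip f\varphi|^2&=\sum_{a,x}f(x+a)\overline{f(x)}\;\overline{\psi(x+a)}\psi(x)\\
&=\sum_a\overline{\psi(a)}\;\Gamma_a^{L(a)}(f).
\end{align*}
The map $p=\sigma^rL$ is a polynomial of degree at most $4^r$, and
$$\sum_a\nu(a,p(a))\ge\lambda N(1+\epsilon)\mu=(1+\epsilon)2^r\lambda\sqrt N .$$
This exceeds \eqref{cost}, because $\epsilon\lambda\sqrt N\ge3N$. So $p$ is listed and $\varphi$ is output. Finally $\sum\nu=O(N^2/\epsilon)$ by the Cauchy-Schwarz inequality, which gives the running time.

(b) Given a formula of large size $v$, take the least $m=ns$ with $s\equiv1\pmod{2n}$ and $c_2r(m)m\ge v$. From one candidate to the next, $m$ grows by $2n^2$ and $r$ by at most $n^2$. Hence
\begin{equation}\label{size}
\log_2\C=(r+1)m\le6v/c_2 .
\end{equation}
Compute the vector $f$ of Theorem~\ref{red}. Run the supposed algorithm on the pointwise product of $f$ with each of the $N$ Walsh functions, taking the majority of $O(m)$ runs in each case. If the formula is satisfiable, one of these products has correlation $1$ with a column of the sieve. Otherwise each has correlation at most $\eta$ with every normalized chirp. This decides satisfiability in time $N^{O(1)}\C^c$. Take $c=c_0c_2/12$, and take $r_0\ge r_1$ so large that this time is $O(\C^{2c})$. By \eqref{size}, Proposition~\ref{eth} is contradicted.
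\end{IEEEproof}

\begin{corollary}\label{cor}
Let $\Phi$ be the sieve or the frame, and let $\alpha$ be any $k$-sparse complex vector.

(a) If $(2k-1)\mu<1$, then $\alpha$ can be computed from $\Phi\alpha$ in time $N^{O(1)}$.

(b) If $k\mu\le1/100$, then for any $e$ and $p$ one can compute from $\Phi\alpha+e$, in time $(pN)^{O(1)}$, a $k$-sparse $\hat\alpha$ with $\|\alpha-\hat\alpha\|\le5\|e\|+2^{-p}\|\alpha\|$.
\end{corollary}
\begin{IEEEproof}
(a) In this range Orthogonal Matching Pursuit selects only columns of the support $S$, and recovers $\alpha$ in $k$ steps \cite{Tropp}. Put $\epsilon=1-(2k-1)\mu$. Since $(2k-1)^24^r$ is an integer less than $N$, we have $\epsilon\ge1/(2N)$. A nonzero residual $y=\Phi_S\beta$ satisfies $\|y\|^2\le\sqrt k\,\|\beta\|\,\|\Phi^\dagger y\|_\infty$ and $\|y\|^2\ge(1-(k-1)\mu)\|\beta\|^2$. Therefore
$$\frac{\|\Phi^\dagger y\|_\infty^2}{\|y\|^2}\ge\frac{1-(k-1)\mu}k=\mu+\frac\epsilon k\ge(1+\epsilon)\mu .$$
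So Algorithm~\ref{alg}, with parameter $1/(2N)$, finds the best column at every step.

(b) We use iterative hard thresholding \cite{BD}, starting from $\hat\alpha=0$. Let $y=f-\Phi\hat\alpha$. Algorithm~\ref{alg} computes the vector $u$ obtained from $\Phi^\dagger y$ by zeroing the entries of modulus less than $\sqrt{2\mu}\,\|y\|$. Let $\hat\alpha'$ consist of the $k$ largest entries of $\hat\alpha+u$. Put $\beta=\alpha-\hat\alpha$, and let $I$ be the union of the supports of $\alpha$ and $\hat\alpha'$. The Gram matrix of any $j$ columns is within $j\mu$ of the identity, so
\begin{align*}
\|\alpha-\hat\alpha'\|&\le2\|(\beta-u)_I\|\\
&\le2\big(0.03\|\beta\|+1.01\|e\|+\sqrt{4k\mu}\,\|y\|\big).
\end{align*}
As $\|y\|\le1.01\|\beta\|+\|e\|$, this is at most $\frac12\|\beta\|+\frac52\|e\|$. Iterate $p$ times.
\end{IEEEproof}

\begin{remark}
The Lee distance between quaternary words $z$ and $z'$ is $N-\mathrm{Re}\ip{\imath^z}{\imath^{z'}}$. So Algorithm~\ref{alg} list decodes the quaternary Delsarte-Goethals code \cite{H} to Lee radius $N(1-\sqrt{(1+\epsilon)\mu})$ in polynomial time, for every $r$.
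\end{remark}

\begin{remark}
The LASSO and the Dantzig selector return zero exactly when $\|\Phi^\dagger f\|_\infty$ is at most the tuning parameter. Theorem~\ref{main}(b) therefore applies to any exact solver for them, as it does to the first step of matching pursuit.
\end{remark}

\section{The Hiding of Evidence}\label{sec:hide}
We now prove Theorem~\ref{red}. A satisfying assignment will be stored in the matrix $\Pi_B$. We first test it by reading a constant number of values of $B$. We then express the probability of passing the test as a correlation with a chirp of form $A\otimes B$.

\subsection{A Test with Rank-One Queries}
A \emph{query} to a matrix $\Pi$ is a value $y^\top\Pi x$. Algebraic geometry codes were used to verify linear-size proofs through linear queries in \cite{BHI}. Checking many linear maps at once by interpolating their matrices appears in \cite{GLRSW}. We need queries of rank one, and a matrix that may have only a constant number of rows.

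\begin{lemma}\label{test}
There are absolute constants $c_1>0$ and $t_1$ with the following property. Let $1/c_1\le K\le w$, and let $\Psi$ be a 3-CNF formula of size at most $c_1Kw$. There is a set of \emph{valid} binary $K\times w$ matrices, one for each satisfying assignment, from which the assignment can be read. There is also a polynomial-time test, with $t_1$ nonadaptive queries and a sample space of size $2^{O(w)}$, that always accepts a valid matrix and rejects any other with probability at least $1/49$.
\end{lemma}
\begin{IEEEproof}
Let $C_1$ be a large absolute constant. Let $J$ be the largest power of $3$ not exceeding $K/C_1$, and let $w'$ be the largest multiple of $J$ not exceeding $w/C_1$. If $c_1$ is small, then $J\ge3$ and $Jw'/3$ is at least twice the size of $\Psi$.

\emph{Equations.} Work over $\Lambda=\FF_{64}$. For each variable $\xi$ impose $\xi\cdot\xi=\xi$. Write literals as $\xi$ or $1+\xi$. For each clause $l_1\vee l_2\vee l_3$ introduce a variable $\zeta$, and impose $(1+l_1)(1+l_2)=\zeta$ and $\zeta\cdot l_3=\zeta$. The solutions correspond bijectively to the satisfying assignments.

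Repeat equations until there are $Jw'/3$ of them. Place their first factors, second factors and right sides in the three horizontal thirds of a $J\times w'$ array $Z$. Each cell holds a variable plus a constant. Let $Z_0$ be the array of constants, and let $\pi$ be a permutation of the cells whose cycles are the sets of cells sharing a variable. The system becomes
\begin{equation}\label{sys}
(Y_1Z)*(Y_2Z)=Y_3Z,\quad\pi(Z)+Z=\pi(Z_0)+Z_0 .
\end{equation}
Here $*$ is the entrywise product, and the $J\times J$ matrix $Y_i$ moves the $i$th third to the top and zeroes the other rows.

\emph{Routing.} A \emph{left map} is a map $Z\mapsto YZ$. A \emph{row map} multiplies each row $Z_i$ on the right by its own matrix $M_i$. We claim that $\pi$ is a composition of $O(1)$ maps of these two kinds.

Join the row of each cell to the row of its image. The resulting bipartite multigraph is $w'$-regular, so it splits into $w'$ perfect matchings, which we assign to the columns. This writes $\pi$ as a permutation within rows, followed by one within columns, followed by one within rows.

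Index the rows by $i\in G=(\mathbb Z/3)^{\log_3J}$, and the columns by $(j,l)$ with $j\in G$. The involution $T:(i,j,l)\mapsto(j,i,l)$ carries each column into a single row. So a permutation within columns is the conjugate by $T$ of a permutation within rows. Suppressing $l$, the map $T$ is obtained by applying in order
$$(i,j)\mapsto(i,j-i),\ \ (i,j)\mapsto(i+j,j),\ \ (i,j)\mapsto(i,i-j).$$
The first and third are row maps. The second translates each column by an element of $G$. The field $\Lambda$ contains the cube roots of unity, so the Fourier matrix of $G$ is defined and invertible over $\Lambda$, and it diagonalizes all translations. The second map is therefore a left map, followed by an entrywise scaling, followed by a left map. An entrywise scaling is a row map, and the claim follows.

\emph{Certificates.} We store $Z$ and $O(1)$ further arrays. Call an array \emph{readable} if it equals $YWY'$, where $W$ is stored and $Y,Y'$ are known. A query to a readable array is a query to a stored one. Apply Proposition~\ref{ag} to $J$, and fix a linear interpolation map $\Lambda^J\to\cL_1$, denoted by a hat.

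Follow the factorization of $\pi$, starting from $Z$. A left map preserves readability. Suppose that a row map $(M_i)$ is to be applied to a readable array $X$. Interpolate to obtain a row vector $\hat X$ and a matrix $\hat M$, with entries in $\cL_1$, such that $\hat X(\pt_i)=X_i$ and $\hat M(\pt_i)=M_i$. Store the coefficients of a vector $W\in\cL_2^{w'}$ and require $W=\hat X\hat M$. Check this by testing
$$W(\pt)x=\hat X(\pt)\big(\hat M(\pt)x\big)$$
at random $\pt\in\cP$ and $x\in\Lambda^{w'}$. This takes two queries, and detects a violation with probability at least $\frac17\cdot\frac{63}{64}$. The array with rows $W(\pt_i)$ is readable, and it is the output of the row map when the requirement holds. Continue with this array.

For the product of $X=Y_1Z$ and $X'=Y_2Z$, apply Proposition~\ref{ag} also to $w'$, obtaining $\cP',\cL_1',\cL_2'$. Interpolate in both directions to get $\tilde X,\tilde X'\in\cL_1\otimes\cL_1'$. Store the coefficients of $W\in\cL_2\otimes\cL_2'$ and require $W=\tilde X\tilde X'$. A check at a random point of $\cP\times\cP'$ takes three queries, and detects a violation with probability at least $1/49$. The values of $W$ at pairs of marked points form a readable array, which is $X*X'$ when the requirement holds.

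Finally require \eqref{sys}, with the product and $\pi(Z)$ replaced by these readable arrays. Check each equation by multiplying it on both sides by random vectors. A violation is detected with probability at least $(63/64)^2$.

\emph{Binary form.} Expand each stored array into six binary arrays, using a basis of $\Lambda$. By trilinearity, a query over $\Lambda$ is determined by $6^3$ binary queries. There are $O(1)$ binary arrays, each with at most $56J$ rows and $56w'$ columns. For large $C_1$ they can be stacked inside a $K\times w$ matrix. Require the unused cells to be zero. They form $O(1)$ rectangles, and a random query supported on a nonzero rectangle returns $1$ with probability at least $1/4$.

A matrix is valid if all the requirements hold. In that case $Z$ solves \eqref{sys} and determines every other entry. The test performs all the checks.
\end{IEEEproof}

A query to $\Pi_B$ is a value $B(y,x)$. Consider any nonadaptive test that reads $t$ values of a bilinear form $B$ on $F$, and let $P(B)$ be its acceptance probability. For each random outcome, expand the decision in the $2^t$ characters of the answers. An answer is omitted from a character by replacing its query with $(0,0)$. Averaging gives a real function $g$ on $F^t\times F^t$ with
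\begin{equation}\label{g}
P(B)=\sum_{\mathbf y,\mathbf x}g(\mathbf y,\mathbf x)(-1)^{\sum_iB(\mathbf y_i,\mathbf x_i)},\quad\sum|g|\le2^t.
\end{equation}

\subsection{Averaging over Isotropic Subspaces}
Let $\omega$ be a nondegenerate alternating form on a binary space $E_0$ of dimension $2(d+t)$. Choose a symplectic basis $e_i,e_i'$, $1\le i\le d+t$, uniformly at random, and let $U$ be the span of $e_{t+1},\dots,e_{t+d}$. Then $U$ is uniform among the $d$-dimensional subspaces on which $\omega$ vanishes.

\begin{lemma}\label{sample}
(a) If $E_1\subset E_0$ has codimension at most $p$, then $\Pr[U+E_1\ne E_0]\le2^{p-d}$.

(b) For every bilinear form $M$ on $E_0$,
$$\Ex\,2^{-\rk M|_U}\le2^{-\rk M}+2^{-\rk(M+\omega)}+6\cdot2^{-d}.$$

(c) A nonconstant chirp on $E_0$ with form $0$ or $\omega$ is identically $1$ on $U$ with probability at most $2^{1-d}$.
\end{lemma}
\begin{IEEEproof}
The symplectic group is transitive on nonzero vectors, and on linearly independent orthogonal pairs.

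(a) The event requires a nonzero vector of $E_1^\perp$ to lie in $U^\perp$. Each does so with probability at most $2^{-d}$.

(b) The left side is the mean of $(-1)^{M(u,u')}$ for uniform $u,u'\in U$. Compare $(u,u')$ with a uniform orthogonal pair in $E_0$. Each pair is linearly dependent with probability at most $3\cdot2^{-d}$, and they have the same law given linear independence. So the two means differ by at most $6\cdot2^{-d}$. The uniform orthogonal pair has density $(1+(-1)^{\omega(u,u')})/(1+|E_0|^{-1})$, and its mean is therefore at most $2^{-\rk M}+2^{-\rk(M+\omega)}$.

(c) The chirp is real and restricts to a character of $U$. So the probability equals the expectation of its mean on $U$. This is $2^{-d}$ plus $(1-2^{-d})$ times its mean on $E_0\setminus\{0\}$. The latter is at most its mean on $E_0$, which is $0$ for form $0$ and at most $2^{-d}$ for form $\omega$, by Lemma~\ref{gauss}.
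\end{IEEEproof}

For an alternating form $B$ on $F$ and any basis $(u_i)$ of $E_0$, define
$$\chi_B\Big(\sum_iu_i\otimes z_i\Big)=(-1)^{\sum_{i<j}\omega(u_i,u_j)B(z_i,z_j)}.$$
This is a chirp on $E_0\otimes F$ with form $\omega\otimes B$. It equals $1$ on every pure tensor $u\otimes x$, and by \eqref{chirp} these two properties determine it. Put $V=U\otimes F$ and
$$V_{\mathbf y,\mathbf x}=V+\sum_{i\le t}\big(e_i\otimes\mathbf y_i+e'_i\otimes\mathbf x_i\big).$$
By \eqref{chirp}, $\chi_B$ takes the constant value $(-1)^{\sum_iB(\mathbf y_i,\mathbf x_i)}$ on this coset. Define
$$h=\Ex\sum_{\mathbf y,\mathbf x}g(\mathbf y,\mathbf x)\,q^{-d}\,\mathbf 1_{V_{\mathbf y,\mathbf x}},$$
where the expectation is over the symplectic basis. Then \eqref{g} gives
\begin{equation}\label{h}
\ip h{\chi_B}=P(B),\qquad\|h\|^2\le4^tq^{-d}.
\end{equation}
Spreading over cosets makes the energy of $h$ small. The next lemma shows that it also prevents other chirps from doing better than the $\chi_B$.

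\begin{lemma}\label{sound}
Let $0<\epsilon<1$, let $\rho=\lceil2t+1+2\log_2(1/\epsilon)\rceil$, and let $d\ge d_0=2\rho^3+\rho+3$. Suppose that $\psi$ is a chirp on $E_0\otimes F$ with form $Q$, and that $|\ip h\psi|>\epsilon$. Then there is an alternating form $B$ on $F$ with
$$\rk(Q+\omega\otimes B)\le\rho\quad\text{and}\quad P(B)\ge|\ip h\psi|-\epsilon .$$
\end{lemma}
\begin{IEEEproof}
Lemma~\ref{gauss} and Jensen's inequality give $|\ip h\psi|^2\le4^t\,\Ex\,2^{-\rk Q|_V}$. Hence
\begin{equation}\label{low}
\Ex\,2^{-\rk Q|_V}>\epsilon^24^{-t}\ge2\cdot2^{-\rho}.
\end{equation}

\emph{Step 1: finding $B$.} For $x,y\in F$ define the slice $Q_{xy}(u,u')=Q(u\otimes x,u'\otimes y)$. We have $\rk Q|_V\ge\rk Q_{xy}|_U$. If both $Q_{xy}$ and $Q_{xy}+\omega$ had rank greater than $\rho$, Lemma~\ref{sample}(b) would contradict \eqref{low}. So there is $B(x,y)\in\FF_2$ with
$$\rk\big(Q_{xy}+B(x,y)\omega\big)\le\rho .$$
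The slices depend bilinearly on $(x,y)$, the slice $Q_{yx}$ is the transpose of $Q_{xy}$, and $\rk\omega>3\rho$. It follows that $B(x,y)$ is unique, and that $B$ is a symmetric bilinear form. Put $Q'=Q+\omega\otimes B$. All slices of $Q'$ have rank at most $\rho$, and $Q'|_V=Q|_V$.

\emph{Step 2: $Q'$ has rank at most $\rho$.} Suppose not. Pure tensors span, so there are pure tensors $u_i\otimes z_i$ and $u_j'\otimes z'_j$, with $1\le i,j\le\rho$, for which the matrix with entries $Q'_{z_iz'_j}(u_i,u_j')$ is nonsingular. Let $E_1$ be the intersection of the left and right null spaces of these $\rho^2$ slices. Its codimension is at most $2\rho^3$. If $U+E_1=E_0$, we can move every $u_i$ and $u'_j$ into $U$ without changing the matrix, so that $\rk Q|_V\ge\rho$. By Lemma~\ref{sample}(a), the left side of \eqref{low} is at most $2^{-\rho}+2^{2\rho^3-d}$. This is a contradiction.

\emph{Step 3: the linear part.} Write $\psi$ as the product of a chirp with form $\omega\otimes B$ and a chirp with form $Q'$. By Lemma~\ref{gauss}, $\psi=\sum_j\gamma_j\psi_j$, where there are at most $2^\rho$ terms, $|\gamma_j|\le1$, and the $\psi_j$ are distinct chirps with form $\omega\otimes B$.

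Each $\psi_j$ restricts to a character of $V$. Since $U$ is orthogonal to itself and to $e_i,e_i'$ for $i\le t$, we have $\psi_j(z+v)=\psi_j(z)\psi_j(v)$ for $z\in V_{\mathbf y,\mathbf x}$ and $v\in V$. So the mean of $\psi_j$ on each of these cosets vanishes unless $\psi_j$ is identically $1$ on $V$.

Suppose that $\psi_j(u_0\otimes x)\ne1$ for some pure tensor. Then $u\mapsto\psi_j(u\otimes x)$ is a nonconstant chirp with form $B(x,x)\omega$. Lemma~\ref{sample}(c) gives $|\ip h{\psi_j}|\le2^{t+1-d}$. All such terms together contribute at most $2^{\rho+t+1-d}\le\epsilon$.

Some $\psi_j$ must therefore equal $1$ on all pure tensors, and at most one can. Applying \eqref{chirp} to $e_1\otimes x$ and $e_1'\otimes x$ shows that $B(x,x)=0$. So $B$ is alternating and this $\psi_j$ is $\chi_B$. By \eqref{h}, its term contributes at most $P(B)$.
\end{IEEEproof}

\subsection{The Energy of the Instance}
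\begin{IEEEproof}[Proof of Theorem~\ref{red}]
Choose $j_0$ with $(48/49)^{j_0}\le\eta/2$, and put $t=j_0(t_1+1)$. We shall repeat the test of Lemma~\ref{test} $j_0$ times. This leaves one spare query in each repetition, which is used only in Section~\ref{sec:noise}. Take $\rho$ and $d_0$ from Lemma~\ref{sound} with $\epsilon=\eta/2$. Put $D=d_0+t$, and fix an odd integer
$$n\ge\max\{4(D+1),\,(3t+D+2)/\delta\}.$$
We may assume that $c_1\le1$. Set $r_1=n^2/c_1$ and $c_2=c_1/(2n^3)$. Given $m=ns$ and $r$, let
$$b=\max\{0,\lfloor r/s\rfloor-D\},\qquad K=\lfloor(r-bs)/n\rfloor .$$
Then $2r/n\le\min\{r,s\}\le r-bs<(D+1)s$, and so $r/n^2\le K\le s/4$. With $w=s-K$ we get $1/c_1\le K\le w$ and $c_1Kw\ge c_2rm$. Thus Lemma~\ref{test} applies. The repeated test has $P(B)=1$ if $\Pi_B$ is valid, and $P(B)\le\eta/2$ otherwise.

Take $A$, $\cN$, $E_0$ and $\omega$ from Lemma~\ref{lift}, and write $\dim E_0=2(d+t)$. Since $r/s<n/2$, we have $d\ge d_0$. In both cases of that lemma,
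$$d+\dim\cN=(n-1)/2+b-t .$$
Construct $h$ as above. For $z\in E_0\otimes F$ and $z'\in\cN\otimes F$ put
$$f(z+z')=\sqrt N\,q^{-\dim\cN}\,h(z),$$
and let $f$ vanish elsewhere. By \eqref{h}, and because $q^{-b}\le2^{-r}q^{D+1}$,
$$\|f\|^2\le4^tq^{(n+1)/2-b+t}\le\frac{q^{3t+D+2}}{\mu}\le\frac{N^\delta}\mu .$$
The repeated test has $2^{O(ts)}$ outcomes, with $t\le n$, and the number of symplectic bases is a constant. So $f$ is computed in time $N^{O(1)}$.

Suppose that $\Psi$ is satisfiable. Lemma~\ref{onto} gives $B\in\cB$ with $\Pi_B$ valid. The function $z+z'\mapsto\chi_B(z)$ is a chirp on $(E_0\oplus\cN)\otimes F$, and its form is the restriction of $A\otimes B$. Extend it to a chirp $\psi$ on $\FF$ with form $A\otimes B$. By Lemma~\ref{lift}, $\varphi=N^{-1/2}\psi$ is a column of the frame, and $\ip f\varphi=\ip h{\chi_B}=1$.

Suppose that $\Psi$ is unsatisfiable. Then $P(B)\le\eta/2$ for every $B$. By Lemma~\ref{sound}, $h$ has correlation at most $\eta$ with every chirp on $E_0\otimes F$. For any chirp $\psi$ on $\FF$,
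$$\ip f{N^{-1/2}\psi}=\Ex_{z'\in\cN\otimes F}\,\ip h{\psi(\cdot+z')}.$$
Each $\psi(\cdot+z')$ is a chirp times a constant of modulus $1$. So the average has modulus at most $\eta$.
\end{IEEEproof}

\section{Random Supports and Bounded Noise}\label{sec:noise}
To plant the instance in a random support, we need a single form to account for all of its large correlations.

\begin{lemma}\label{unique}
In Theorem~\ref{red}, fix $r\ge r_1$ and let $m$ be large. In time $N^{O(1)}$ one can compute a list of $O_r(1)$ vectors with the following property. If $\Psi$ has exactly one satisfying assignment, then there are a vector $f^*$ in the list and a frame column $\varphi^*$, with form $Q^*$, such that:
\begin{itemize}
\item $\|f^*\|^2\le N^\delta/\mu$ and $\ip{f^*}{\varphi^*}=1$;
\item $|\ip{f^*}\varphi|\le\eta$ for every frame column $\varphi$ whose form is not $Q^*$;
\item the assignment can be computed from $Q^*$ in polynomial time.
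\end{itemize}
\end{lemma}
\begin{IEEEproof}
For large $m$ we have $b=0$, $K=\lfloor r/n\rfloor$ and $A(u,u')=\tr_E(uu')$. By Lemma~\ref{onto}, the kernel $\cB_0$ of the map $B\mapsto\Pi_B$ on $\cB$ has dimension $Ks-Kw=K^2$. Choose a subspace $H\subset F$, of dimension at most $2K^2$, on which no nonzero form of $\cB_0$ vanishes. This is done greedily: while some nonzero form vanishes on $H$, add to $H$ a pair of vectors on which it does not.

For each bilinear form $\beta$ on $H$, use the spare query of every repetition to check that $B(y,x)=\beta(y,x)$ at random $y,x\in H$. A form with $B|_H\ne\beta$ fails this check with probability at least $1/4$. The list consists of the vectors built from these tests, one for each $\beta$.

Fix $B^*\in\cB$ such that $\Pi_{B^*}$ is the unique valid matrix, and let $f^*$ correspond to $\beta=B^*|_H$. Then $P(B^*)=1$. Any other $B\in\cB$ either has $\Pi_B$ invalid or differs from $B^*$ on $H$, so $P(B)\le\eta/2$. The first property holds as before, with $Q^*=A\otimes B^*$. The third holds because $B^*=Q^*|_F$.

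For the second, let $\varphi$ have form $Q\in DG(m,r)$ and operator $L=\sum_{|i|\le r}c_i\sigma^i$, and suppose that $|\ip{f^*}\varphi|>\eta$. Lemma~\ref{sound} gives an alternating $B$, with $P(B)>\eta/2$, such that $Q+A\otimes B$ has rank at most $\rho$ on $E_0\otimes F$. This subspace has codimension $s$, so the rank on $\FF$ is at most $\rho+2s$.

The operator of $A\otimes B$ acts only on the factor $F$ of $E\otimes F$. It therefore commutes with $\sigma^s$, and with multiplication by a generator $\theta$ of $E^\times$. So each of the operators
\begin{align*}
L\theta+\theta L&=\sum_{|i|\le r}c_i(\sigma^i\theta+\theta)\,\sigma^i,\\
\sigma^sL\sigma^{-s}+L&=\sum_{|i|\le r}(\sigma^sc_i+c_i)\,\sigma^i
\end{align*}
has rank at most $2\rho+4s$. This is less than $m-2r$ for large $m$, since $n\ge5$. By Lemma~\ref{moore} all their coefficients vanish. Hence $c_i=0$ unless $n$ divides $i$, and every $c_i$ lies in $F$.

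It follows that $Q=A\otimes B'$, where $B'$ has operator $\sum_{|j|\le K}c_{jn}\tau^j$. The form $\omega\otimes(B+B')$ has rank $(n-1)\rk(B+B')$, and this is at most $\rho<n-1$. So $B'=B$. Being alternating with an operator of this shape, $B$ lies in $\cB$. Now $P(B)>\eta/2$ forces $B=B^*$, and so $Q=Q^*$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{support}]
(a) Each correlation $\ip f{\varphi_Q}$ is within $k\mu+\eta<1/2$ of $\alpha_Q$. So the support is the set of $Q$ with $|\ip f{\varphi_Q}|\ge1/2$. Also $\|f\|^2\le4k$, so that $2\mu\|f\|^2\le1/4$. Algorithm~\ref{alg} with $\epsilon=1$ lists all these columns.

(b) Condition on the support. By Hoeffding's inequality for the real and imaginary parts, the interference at a given position has modulus at least $1/4$ with probability at most $4\exp(-1/(64k\mu^2))$. Since $k\mu^2=O(N^{\kappa-1})$, a union bound over the $\C$ positions completes the proof.

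(c) Apply Lemma~\ref{unique} with $\delta=(\kappa-\frac12)/2$ and with $\eta/2$ in place of $\eta$. Given a formula of size $v$, choose $m$ as in \eqref{size}. Suppose that the formula has exactly one satisfying assignment, and put $e^*=f^*-\varphi^*$. Then $\ip{e^*}{\varphi^*}=0$, and for large $m$
$$\|e^*\|^2=\|f^*\|^2-1\le N^{1/2+\delta}\le kN^{-\delta}\le\eta k .$$
Also $|\ip{e^*}\varphi|\le\eta/2+\mu\le\eta$ for every frame column whose form is not $Q^*$.

Consider the following noise rule. Choose a position $Q_0$ uniformly from the support, and set
$$e=\alpha_{Q_0}\,(\varphi_{Q_0}/\varphi^*)\,e^*,$$
with products and quotients taken pointwise. Division by the chirp $\varphi_{Q_0}/\varphi^*$ is unitary. It sends $\varphi_{Q_0}$ to $\varphi^*$, and every other column of the sieve to a frame column whose form is not $Q^*$. So $e$ satisfies \eqref{adm}. The measurement vector is
\begin{equation}\label{sim}
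\alpha_{Q_0}\,(\varphi_{Q_0}/\varphi^*)\,f^*+\sum_{Q\ne Q_0}\alpha_Q\varphi_Q .
\end{equation}

We can generate this vector without knowing $\varphi^*$. Independently draw a uniform $Q_1\in DG(m,r)$, a uniform set $S'$ of $k-1$ positions, and uniform signs $\alpha_0$ and $\alpha_Q$ for $Q\in S'$. For every $f'$ in the list, and each of the $N$ chirps $\psi$ with form $Q_1$, run the supposed algorithm on
$$\alpha_0\,\psi f'+\sum_{Q\in S'}\alpha_Q\varphi_Q .$$
The position $Q_0=Q^*+Q_1$ is uniform, and lies outside $S'$ with probability $1-o(1)$. One of the runs has $f'=f^*$ and $\psi=\varphi_{Q_0}/\varphi^*$. Given that $Q_0\notin S'$, the input of that run is distributed exactly as \eqref{sim} for a random signal. Its output therefore contains $Q_0$ with probability at least $1/2-o(1)$.

For every position $Q$ that is output, read an assignment from $Q+Q_1$ and check whether it satisfies the formula. After a constant number of repetitions, this distinguishes the two cases of Proposition~\ref{eth} in time $O_r(N^{O(1)}\C^c)$. Choosing $c$ and $r_0$ as in the proof of Theorem~\ref{main}(b) gives a contradiction.
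\end{IEEEproof}

\section{Conclusion}
The coherence bound of the Reed-Muller sieve governs the cost of searching it. A column holding more than a fraction $\mu$ of the energy can be found by interpolation, in time that does not depend on the number of columns. Under ETH, a column holding a fraction $\mu N^{-\delta}$ cannot in general be found faster than a fixed power of exhaustive search. The two regimes in \cite{sieve} are therefore unavoidable for a decoder that tolerates bounded noise, even when the support is random and the ratio of noise energy to signal energy tends to zero. The hard instances use composite $m$ and noise that depends on the signal. The lower bounds do not cover decoders designed only for prime $m$, for independent noise, or for received words over $\mathbb Z_4$.

\begin{thebibliography}{99}
\bibitem{CRT} E. Cand\`es, J. Romberg, and T. Tao, ``Robust uncertainty principles: Exact signal reconstruction from highly incomplete frequency information,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.
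\bibitem{Donoho} D. Donoho, ``Compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.
\bibitem{sieve} R. Calderbank, S. Howard, and S. Jafarpour, ``Sparse reconstruction via the Reed-Muller sieve,'' arXiv:1004.2926, 2010.
\bibitem{HSC} S. Howard, R. Calderbank, and S. Searle, ``A fast reconstruction algorithm for deterministic compressive sensing using second order Reed-Muller codes,'' in \emph{Proc. CISS}, 2008.
\bibitem{strip} R. Calderbank, S. Howard, and S. Jafarpour, ``Construction of a large class of deterministic sensing matrices that satisfy a statistical isometry property,'' arXiv:0910.1943, 2009.
\bibitem{GS} V. Guruswami and M. Sudan, ``Improved decoding of Reed-Solomon and algebraic-geometry codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, 1999.
\bibitem{KV} R. Koetter and A. Vardy, ``Algebraic soft-decision decoding of Reed-Solomon codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, 2003.
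\bibitem{CGS} A. R. Calderbank, A. C. Gilbert, and M. J. Strauss, ``List decoding of noisy Reed-Muller-like codes,'' arXiv:cs/0607098, 2006.
\bibitem{PFR} D. Castro-Silva, J. Bri\"et, S. Arunachalam, A. Dutt, and T. Gur, ``An algorithmic polynomial Freiman-Ruzsa theorem,'' arXiv:2604.04547, 2026.
\bibitem{Marton} S. Arunachalam, A. Dutt, S. Grewal, and A. Gupte, ``Marton's conjecture in polynomial time,'' arXiv:2609.20771, 2026.
\bibitem{Nat} B. K. Natarajan, ``Sparse approximate solutions to linear systems,'' \emph{SIAM J. Comput.}, vol.~24, 1995.
\bibitem{Civril} A. \c{C}ivril, ``Sparse approximation is provably hard under coherent dictionaries,'' arXiv:1702.02885, 2017.
\bibitem{ZWJ} Y. Zhang, M. J. Wainwright, and M. I. Jordan, ``Lower bounds on the performance of polynomial-time algorithms for sparse linear regression,'' arXiv:1402.1918, 2014.
\bibitem{LEO} L. Leone, J. Eisert, and S. F. E. Oliviero, ``The unbearable hardness of deciding about magic,'' arXiv:2602.22330, 2026.
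\bibitem{NRS} G. Nebe, E. M. Rains, and N. J. A. Sloane, ``The invariants of the Clifford groups,'' \emph{Des. Codes Cryptogr.}, vol.~24, 2001.
\bibitem{GNW} D. Gross, S. Nezami, and M. Walter, ``Schur-Weyl duality for the Clifford group with applications,'' \emph{Comm. Math. Phys.}, vol.~385, 2021.
\bibitem{RW} N. Raviv and A. Wachter-Zeh, ``Some Gabidulin codes cannot be list decoded efficiently at any radius,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
\bibitem{CIKP} C. Calabro, R. Impagliazzo, V. Kabanets, and R. Paturi, ``The complexity of Unique $k$-SAT: An isolation lemma for $k$-CNFs,'' \emph{J. Comput. Syst. Sci.}, vol.~74, 2008.
\bibitem{IPZ} R. Impagliazzo, R. Paturi, and F. Zane, ``Which problems have strongly exponential complexity?'' \emph{J. Comput. Syst. Sci.}, vol.~63, 2001.
\bibitem{GaS} A. Garcia and H. Stichtenoth, ``On the asymptotic behaviour of some towers of function fields over finite fields,'' \emph{J. Number Theory}, vol.~61, 1996.
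\bibitem{Shum} K. W. Shum, I. Aleshnikov, P. V. Kumar, H. Stichtenoth, and V. Deolalikar, ``A low-complexity algorithm for the construction of algebraic-geometric codes better than the Gilbert-Varshamov bound,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, 2001.
\bibitem{DG} P. Delsarte and J. M. Goethals, ``Alternating bilinear forms over $GF(q)$,'' \emph{J. Combin. Theory Ser. A}, vol.~19, 1975.
\bibitem{H} A. R. Hammons, P. V. Kumar, A. R. Calderbank, N. J. A. Sloane, and P. Sol\'e, ``The $\mathbb Z_4$-linearity of Kerdock, Preparata, Goethals, and related codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, 1994.
\bibitem{Tropp} J. A. Tropp, ``Greed is good: Algorithmic results for sparse approximation,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, 2004.
\bibitem{BD} T. Blumensath and M. E. Davies, ``Iterative hard thresholding for compressed sensing,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~27, 2009.
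\bibitem{BHI} N. Bitansky, P. Harsha, Y. Ishai, R. D. Rothblum, and D. J. Wu, ``Dot-product proofs and their applications,'' in \emph{Proc. FOCS}, 2024.
\bibitem{GLRSW} V. Guruswami, B. Lin, X. Ren, Y. Sun, and K. Wu, ``Almost optimal time lower bound for approximating parameterized clique, CSP, and more, under ETH,'' arXiv:2404.08870, 2024.
\end{thebibliography}
\end{document}
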